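# THE LAST ITERATE OF OPTIMISTIC AND DISCOUNTED CFR⁺ CAN CONVERGE WITH NO COMPUTABLE RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a perturbed regularized zero-sum game, CFR⁺ and its predictive and discounted variants are known to converge in the last iterate with constant regret, provided that updates are simultaneous and the total discount is finite. We show that this guarantee cannot be upgraded to a computable rate, even one tailored to the game. Fix a variant with a computable discount schedule whose total converges at a computable rate, as it does for CFR⁺, PCFR⁺, DCFR⁺ and PDCFR⁺. We construct one matrix game with rational payoffs on which the simultaneous run from zero regrets converges, but its error is not $O(f(t))$ for any computable $f$ decreasing to zero. On the same run, the players' total regret increases to an uncomputable real number. For every schedule with finite total discount, it is also undecidable, over rational games of one fixed size, whether the iterate stays within a fixed distance of the equilibrium from round two on. The constructions assume exact arithmetic and use a boundary equilibrium with tied actions.

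## 1 INTRODUCTION

The reward-transformation framework solves a zero-sum game through a sequence of strongly monotone games, and it passes the last iterate of each solve to the next. Meng et al. (2025) proved that CFR⁺ converges in each of these games for every step size and initialization. Anonymous (2027) extended this to predictive discounted regret matching⁺ (PDRM⁺), a family that includes the local minimizers of PCFR⁺, DCFR⁺ and PDCFR⁺. When the total discount is finite, they show that the squared errors are summable and the regret is bounded. They name a last-iterate rate as a next target.

Their proof gives an explicit bound on the sum of squared errors. It therefore limits how many rounds can have error above $\epsilon$. A rate would also say when those rounds end. One might expect a linear rate from strong monotonicity, or at least some rate with game-dependent constants. We show that no computable rate exists.

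Two mechanisms are responsible. First, near a vertex equilibrium with ties, the players pass a small pulse of probability back and forth, and the direction of the pulse follows a ReLU network exactly. The network can run any program. Second, every pulse adds to the accumulated regret and so lowers the effective step size. A program cannot observe the size of its own pulse, but it can use this feedback to release a burst of a chosen size after an arbitrarily long computation.

**Contributions.** All results concern simultaneous updates from zero regrets, in exact arithmetic. The regularization weight, the perturbation and the reference may be any admissible rational values.

- We show that PDRM⁺ with finite total discount simulates any bias-free recurrent ReLU network with nonvanishing orbit in a regularized matrix game, as long as the pulses have small total energy (Lemma 2).
- For each variant with an effective discount schedule (Assumption 2), we give a single rational game on which the last iterate has no computable rate and the limiting regret is uncomputable (Theorem 1).
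- For each variant with finite total discount, we show that the time to settle at one fixed accuracy has no computable bound in terms of the payoff matrix (Theorem 2).

## 2 RELATED WORK

**Regret matching and its last iterate.** The variants studied here are due to Tammelin (2014), Brown & Sandholm (2019), Farina et al. (2021) and Xu et al. (2024). The closest positive results are the two cited above and the $O(T^{-1/2})$ best-iterate bound of Ren et al. (2025). In unregularized games, Nguyen et al. (2026) prove convergence and Li & Huang (2026) prove linear rates, both for modified update rules. We use the view of the regret norm as an inverse step size from Zhang et al. (2025). The feedback that ends our bursts resembles the edge-of-stability behavior of adaptive optimizers (Cohen et al., 2022).

**Slow convergence.** Cai et al. (2024) rule out a game-independent last-iterate rate for optimistic multiplicative weights. Lin et al. (2026, Proposition 3) do so for alternating RM⁺ in common-payoff matrix games. In both results the game changes with the horizon, which leaves room for a rate on each fixed game. Theorem 1 removes that possibility for the algorithms considered here. Lin et al. also use pulses, and they also enlarge a game to reproduce prescribed regrets from a zero start.

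**Computation by dynamics.** Andrade et al. (2022) show that replicator dynamics in matrix games is Turing complete. Our simulation takes place in a class where every run is guaranteed to converge, so it must fit in a finite budget of squared error. The stack encoding we use is that of Siegelmann & Sontag (1995). Hiding the halting problem in the terms of a convergent series is the idea of Specker (1949). Related obstructions are known for fixed-point iterations whose map is given by a program (Neumann, 2015). Here the update rule is fixed and the instance is a finite table of rationals.

## 3 PRELIMINARIES

**Perturbed regularized games.** A matrix game is an extensive-form game with one infoset per player, so CFR reduces to its local minimizer. Let $A$ be $N\times N$, let $\mu>0$ and $0<\gamma\le 1/(2N)$, and let $r_0,r_1$ be reference distributions. Put $\kappa=1-N\gamma\ge\frac12$. A distribution $\sigma_i$ is played as $\hat x_i=\kappa\sigma_i+\gamma\mathbf 1$ in the game

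$$\min_{\hat x_0}\max_{\hat x_1}\ \hat x_0^\top A\hat x_1+\tfrac\mu2\|\hat x_0-r_0\|_2^2-\tfrac\mu2\|\hat x_1-r_1\|_2^2. \tag{1}$$

The losses are $\hat\ell_0=A\hat x_1+\mu(\hat x_0-r_0)$ and $\hat\ell_1=-A^\top\hat x_0+\mu(\hat x_1-r_1)$. The equilibrium $\hat x^*$ is unique. We write

$$\mathrm{err}_t=\|\hat x^t-\hat x^*\|_2,\qquad \mathrm{Reg}^T=\sum_i\max_{\hat x_i}\sum_{t\le T}\langle\hat\ell_i^t,\hat x_i^t-\hat x_i\rangle .$$

**The algorithms.** PDRM⁺ has a step size $\eta>0$, a prediction flag $p\in\{0,1\}$ and discounts $d_t\in(0,1]$. With $m_i^t=\langle\hat\ell_i^t,\sigma_i^t\rangle\mathbf 1-\hat\ell_i^t$, both players update simultaneously:

$$\sigma_i^t\propto[d_t\theta_i^t+\eta p\,m_i^{t-1}]_+,\qquad \theta_i^{t+1}=[d_t\theta_i^t+\eta m_i^t]_+ . \tag{2}$$

A zero vector is normalized to the uniform distribution. The *standard run* starts from $\theta^1=m^0=0$. By homogeneity, its play does not depend on $\eta$.

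**Assumption 1** (finite total discount). $\sum_t(1-d_t)<\infty$.

We set $\Lambda_t=\prod_{k=2}^{t-1}d_k$ and $\Lambda=\lim_t\Lambda_t>0$. Logarithms $\lg$ are in base 2.

**Computable rates.** A nonnegative sequence $a_t\to0$ *has a computable rate* if some computable $T:\mathbb N\to\mathbb N$ satisfies $a_t\le2^{-k}$ for all $t\ge T(k)$.

**Assumption 2** (effective schedule). The sequence $(d_t)$ is computable, and the tails $\sum_{k>t}(1-d_k)$ tend to zero with a computable rate.

Assumption 2 holds for $d_t\equiv1$, and for $d_t=t^\alpha/(t^\alpha+1)$ with rational $\alpha>1$. It thus covers all four algorithms named in the abstract.

## 4 A GAME THAT RUNS A NETWORK

We first remove the parameters of (1). Let $e$ be the vertex of a distinguished action $o$, and put $\hat e=\kappa e+\gamma\mathbf 1$ and $E=I-\gamma\mathbf 1\mathbf 1^\top$.

**Lemma 1** (normal form). *Given $\bar A$, let $A=\mu\big[E\bar AE+(r_0-\hat e)\mathbf 1^\top-\mathbf 1(r_1-\hat e)^\top\big]$. Up to multiples of $\mathbf 1$,*

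$$\hat\ell_0=\mu\kappa(\bar A\sigma_1+\sigma_0-e),\qquad \hat\ell_1=\mu\kappa(-\bar A^\top\sigma_0+\sigma_1-e).$$

**The network.** Let $W$ be a rational $n\times n$ matrix, and let the integer $K\ge1$ bound its absolute column sums. Define

$$V=\begin{pmatrix}W&0\\K\mathbf 1^\top&0\end{pmatrix},\qquad \mathcal Z=\{(u,w):u\ge0,\ w\ge\|u\|_1\}.$$

For $z=(u,w)\in\mathcal Z$ we have $\|[Wu]_+\|_1\le K\|u\|_1$ and $V^\top z=(W^\top u+Kw\mathbf 1,0)$. Hence

$$[Vz]_+\in\mathcal Z,\qquad V^\top z\ge0. \tag{3}$$

The second property prevents signals from traveling backward. A *seed* $\zeta\in\mathcal Z$ has the orbit $U^2=\zeta$, $U^{t+1}=[VU^t]_+$. We only use orbits that never vanish, and we write $g_t=\|U^{t+1}\|_1/\|U^t\|_1$.

**The game.** There are four layers of $n+1$ actions each. Player 0 owns layers 0 and 2, and player 1 owns layers 1 and 3. Each player also has the actions $o$ and $\star$, so $N=2n+4$. For a coupling $\chi\in(0,1]$, in the order ($o$, layers, $\star$), set

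$$B=\chi\begin{pmatrix}V^\top&-V\\-V&V^\top\end{pmatrix},\qquad \bar A=\begin{pmatrix}0&0&-1\\0&B&f\\1&f'^\top&N\|\zeta\|_1\end{pmatrix}. \tag{4}$$

Here $f=-\mathbf 1-B\mathbf 1-N\zeta$, with $\zeta$ placed on layer 2, and $f'=\mathbf 1-B^\top\mathbf 1$. The action $\star$ serves to load the seed in round one. At $\sigma=(e,e)$, both normalized losses equal the unit vector of $\star$. Hence $\hat x^*=(\hat e,\hat e)$.

**The pulse.** Put $\beta_2=1$, put $\beta_t=1+p/d_t$ for $t\ge3$, and let $\nu_t=\Lambda_{t+1}/(\chi\beta_{t+1})$. Starting from $s_2=\|\zeta\|_1/(1+\|\zeta\|_1)$ and $R_2=R_3=1$, define

$$z^t=\frac{s_tU^t}{\|U^t\|_1},\qquad q_t=s_t^2+\|z^t\|_2^2,\qquad R_{t+2}=R_t+\frac{q_t}{\Lambda_{t+1}},\qquad \frac1{s_{t+1}}=1+\frac{\nu_tR_{t+1}}{g_ts_t}. \tag{5}$$

These sequences exist for all $t\ge2$, with $0<s_t<1$ and $s_t^2\le q_t\le2s_t^2$.

**Lemma 2** (exact simulation). *Under Assumption 1 there is $\delta\in(0,\frac14]$, depending only on $W$, $K$ and $\Lambda$, with the following property. Suppose $\|\zeta\|_1\le1$ and $\sum_{t\ge2}s_t^2\le\delta^2$. Then in every round $t\ge2$ of the standard run, player $t\bmod2$ has $\sigma^t=(1-s_t)e+z^t$, with $z^t$ on layer $t\bmod4$, and the other player has $\sigma^t=e$. Moreover,*

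$$\mathrm{err}_t^2=\kappa^2q_t,\qquad \mathrm{Reg}^T=2\mu\kappa^2+\mu\sum_{t=2}^T\mathrm{err}_t^2. \tag{6}$$

In particular, $s_t/2\le\mathrm{err}_t\le\sqrt2\,s_t$.

The next lemma provides one network whose growth rate can be programmed through its seed.

**Lemma 3** (programmable growth). *There are a rational matrix $W$ and an integer $M\ge1$ with the following property. Let $\Gamma_1,\Gamma_2,\dots\in[-\frac13,\frac13]$ be a computable sequence of rationals, and let $F:\mathbb N^2\to\mathbb N$ be partial computable. From programs for them one can compute a rational seed with nonvanishing orbit such that:*

1. *Time splits into stages $[t_j,t_{j+1})$ with $t_1=2$. If $F(j,t_j)$ is defined, then $F(j,t_j)\le t_{j+1}<\infty$. Otherwise stage $j$ never ends.*
2. *With $G_t=\Gamma_j$ throughout stage $j$,*

$$\Big|\sum_{k=u}^{t-1}(\lg g_k-G_k)\Big|\le M\qquad(2\le u\le t). \tag{7}$$

Rescaling the seed does not change $g_t$. From now on $W$ is this matrix, so $N$ is an absolute constant.

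## 5 ANALYSIS

Throughout, $\mu$, $\gamma$ and $r$ are rational and satisfy the conditions of Section 3, and $p\in\{0,1\}$. The games below depend on these values and on the schedule. Their payoffs are bounded by an absolute constant times $\mu$.

**Theorem 1** (one game with no computable rate). *Under Assumption 2 there is a rational $N\times N$ matrix $A$ whose standard run satisfies $\sum_t\mathrm{err}_t^2<\infty$, and yet:*

*(i) $\mathrm{err}_t$ has no computable rate. In particular, $\limsup_t\mathrm{err}_t/\varphi(t)=\infty$ for every computable sequence of positive rationals $\varphi(t)$ decreasing to zero.*

*(ii) $\mathrm{Reg}^T$ increases to a finite limit that is not a computable real number.*

Thus even $O(1/\log\log t)$ and inverse-Ackermann bounds fail on this game, whatever the constant. The duality gap of (1) is at least $\frac\mu2\mathrm{err}_t^2$, so it has no computable rate either. The proof (Appendix A.5) has two steps.

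*Step 1: bursts of a chosen size.* By (5), a small pulse grows when the programmed rate $G_t$ exceeds a level $h_t$ set by the accumulated regrets. The pulse raises that level by about $s_t^2$ per round. If the program sets $G_t$ about $X$ above the level and waits, a burst of size $\Theta(X)$ follows, however small the pulse was before.

*Step 2: recalibration.* A burst can push the level above the programmed rate by $O(X)$, which could mask every later and smaller burst. After each burst the program therefore raises the rate in geometrically shrinking steps, until the possible overshoot is small compared with the next burst. It then releases a burst of size $\Theta(2^{-k})$ whenever it finds that the $k$th program halts.

The second result fixes the accuracy and varies the game. It needs no computability of the schedule.

**Theorem 2** (undecidable settling). *Under Assumption 1 there are a rational $\epsilon>0$ and a computable sequence of rational $N\times N$ matrices $A_1,A_2,\dots$, all with the same equilibrium, whose standard runs behave as follows.*

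*(i) If program $n$ never halts, the run on $A_n$ has $\mathrm{err}_t\le\epsilon\,2^{-t/3}$ for all $t\ge2$.*

*(ii) If program $n$ halts after $\tau$ steps, the same bound holds for $2\le t\le\tau$, but $\mathrm{err}_t\ge\epsilon$ for some $t>\tau$.*

*Hence it is undecidable whether $\mathrm{err}_t<\epsilon$ for all $t\ge2$. No computable function of the payoff matrix bounds the last round with $\mathrm{err}_t\ge\epsilon$.*

**Remark 1** (what survives). Anonymous (2027, Appendix A.3) bounds $\sum_t\mathrm{err}_t^2$ by an explicit constant $S$. So at most $S/\epsilon^2$ rounds have error at least $\epsilon$, and an inner solver can safely stop when a measured gap is small. What cannot be computed is a time after which every stopping point is safe.

## 6 CONCLUSION

Under simultaneous updates, the parameter-free convergence theorem for CFR⁺ and its predictive and discounted variants cannot be strengthened to a computable last-iterate rate. For effective schedules, the obstruction appears on one rational matrix game with the usual initialization. There the constant in "constant regret" can be bounded but cannot be computed.

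Our games have a large fixed size and an equilibrium that is not strictly complementary. We make no claim about fully mixed equilibria, rounding errors, alternating updates or the outer loop. A computable rate would have to use some such additional hypothesis, or a different initialization or update rule.

## A PROOFS

### A.1 Proof of Lemma 1

We have $E\hat x_i=\kappa\sigma_i$, and $Ev-v$ is a multiple of $\mathbf 1$ for every $v$. Modulo $\mathbf 1$, therefore,

$$A\hat x_1=\mu(\kappa\bar A\sigma_1+r_0-\hat e),\qquad -A^\top\hat x_0=\mu(-\kappa\bar A^\top\sigma_0+r_1-\hat e).$$

Add $\mu(\hat x_i-r_i)$ and use $\hat x_i-\hat e=\kappa(\sigma_i-e)$. □

### A.2 Proof of Lemma 2

Take $\eta=1/(\mu\kappa)$ and write $m$ for $\eta m$. By Lemma 1 we may use the losses $\ell_0=\bar A\sigma_1+\sigma_0-e$ and $\ell_1=-\bar A^\top\sigma_0+\sigma_1-e$.

Let $\phi$ bound $\|f\|_\infty$ and $\|f'\|_\infty$ over all $\chi\le1$ and $\|\zeta\|_1\le1$. Set $\delta=\min\{\sqrt\Lambda/4,\ 1/(1+\phi)\}$. The hypothesis gives $s_t\le\frac14$, $q_t\le s_t/2$ and $R_t\le1+2\delta^2/\Lambda\le\frac98$.

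Call player $t\bmod2$ *active* and the other *passive*. We prove by induction that the strategies are as stated and that

$$\theta^t_{\rm active}=\Lambda_tR_t\,e+y^t,\qquad \theta^t_{\rm passive}=\Lambda_tR_{t+1}\,e,\qquad y^t=\frac{\Lambda_tR_t}{\beta_t(1-s_t)}\,z^t. \tag{8}$$

Note that $y^t\le\frac32z^t$.

*The first round.* Since $\mathbf 1^\top B\mathbf 1=0$, the row sums of $\bar A$ are $(-1,\ -\mathbf 1-N\zeta,\ N-1+N\|\zeta\|_1)$. Its column sums are $(1,\ \mathbf 1,\ 1-N)$. Uniform play therefore gives

$$m_0^1=(1,\ \zeta,\ -1-\|\zeta\|_1),\qquad m_1^1=(1,\ 0,\ -1).$$

So $\theta_0^2=e+\zeta$ and $\theta_1^2=e$. Also $[d_2\theta^2+pm^1]_+=(d_2+p)\theta^2$. This proves the claim for $t=2$.

*The active player.* Her loss is $-s_t$ at $o$, is $z^t_a$ at each layer action $a$, and is $1$ at $\star$. Its mean under $\sigma^t$ is $q_t-s_t$. Hence $m^t(o)=q_t$ and $m^t(\star)<0$, while

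$$m^t(a)=q_t-s_t-z_a^t\le-\tfrac12s_t-z_a^t\le-\tfrac32z_a^t\le-y_a^t. \tag{9}$$

The update clears every coordinate except $o$, which becomes $d_t\Lambda_tR_t+q_t=\Lambda_{t+1}R_{t+2}$. The prediction is nonpositive outside $o$, so she next plays $e$.

*The passive player.* His regret is $0$ at $o$, and at most $-(1-s_t)+\phi s_t\le0$ at $\star$. By (4), it is $\chi Vz^t$ on layer $t+1$ and $-\chi V^\top z^t$ on layer $t-1$. The latter is nonpositive by (3). Thus

$$\theta^{t+1}=\Lambda_{t+1}R_{t+1}e+y^{t+1},\qquad y^{t+1}=\chi[Vz^t]_+ .$$

His next strategy is proportional to $d_{t+1}\Lambda_{t+1}R_{t+1}e+(d_{t+1}+p)y^{t+1}$. The vector $y^{t+1}$ has direction $U^{t+1}$ and mass $\chi g_ts_t$. Normalizing gives the last equation of (5), and gives (8) at $t+1$.

*Error and regret.* The active player's squared distance from $e$ is $q_t$, which proves the first identity in (6).

Each player's cumulative regret for $o$ is $1$ plus the sum of her own $q_t$. For $\star$ it is negative. For a layer action, each positive increment equals some $y_a^t\le\frac38$ and is canceled in the next round by (9). The best action in hindsight is therefore $o$. Regret in (1) is $\mu\kappa^2$ times normalized regret, which proves the second identity. □

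### A.3 Proof of Lemma 3

*Words.* Given a rational $\Gamma\in[-\frac13,\frac13]$, write $(1+3\Gamma)/2=a/l$ with integers $a,l$. Form the word of signs

$$2\big(\lfloor ia/l\rfloor-\lfloor(i-1)a/l\rfloor\big)-1,\qquad i=1,\dots,l.$$

Its mean is $3\Gamma$. Each prefix of length $i$ sums to within $2$ of $3\Gamma i$, and the same holds for the reversed word.

*A machine.* We use one machine with finite control and finitely many binary stacks. In each step it reads all top symbols (0, 1 or empty), pushes, pops or keeps each stack, changes state, and emits a sign. Step $i$ corresponds to rounds $3i-1,3i,3i+1$. Three parts run in parallel.

- The *emitter* moves the current word back and forth between a pair of stacks, emitting one symbol per step. A second pair is kept spare.
- The *clock* pushes one symbol per step. It alternates between two stacks from stage to stage.
- The *planner* is a universal computer on further stacks. During stage $j$, it empties the previous clock stack to update its record of $t_j$. It clears the spare pair and writes the word for $\Gamma_{j+1}$ on it. It then computes $F(j,t_j)$, idles for that many steps, and raises a flag.

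When a pass ends with the flag raised, the emitter changes pairs and stage $j+1$ begins. The programs and the first word form the initial stack contents, so the machine itself is fixed.

Property 1 holds by construction. Each stage consists of whole passes. Hence the emitted signs $\omega_i$ satisfy, for every $I$,

$$\Big|\sum_{i\le I}(\omega_i-3G_{3i-1})\Big|\le2. \tag{10}$$

*A network.* Encode a stack by $y(\emptyset)=0$ and $y(bw)=(2b+1+y(w))/4$, where $b$ is the top bit. Encode a configuration by the vector $\mathbf c$ consisting of a coordinate $1$, the indicator vector of the state, and the stack codes. Three bias-free ReLU layers perform one step.

The first layer copies $\mathbf c$ and computes $[4y-l]_+$ for $l=1,2,3$ and each stack. Now $4y-[4y-1]_+$ indicates a nonempty stack, and $[4y-2]_+-[4y-3]_+$ indicates top bit 1. A *case* $\pi$ is a choice of state and top symbols. The number $n_\pi$ of entries in which $\pi$ differs from the true case is thus linear in this layer.

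In case $\pi$, the next configuration times $2^{\omega}$ is a linear function $\Phi_\pi\mathbf c$, because a push gives $(2b+1+y)/4$ and a pop gives $4y-2b-1$. On every configuration, the entries of $\Phi_\pi\mathbf c$ are below $8$. The second layer computes $[\Phi_\pi\mathbf c-8n_\pi\mathbf 1]_+$ for all $\pi$, so only the true case survives. The third layer sums over $\pi$.

Arrange the three weight matrices in a block-cyclic matrix $W$. Let $u^0$ hold the initial configuration, and let $u^{j+1}=[Wu^j]_+$. By homogeneity, $u^{3i}=2^{\omega_1+\dots+\omega_i}\mathbf c_i$. On a configuration, each layer has $\ell_1$ norm between $\frac12$ and a constant. Hence

$$\lg\|u^j\|_1=\sum_{i\le j/3}\omega_i+O(1).$$

Take $\zeta=(u^0,\|u^0\|_1)$. Then $U^{j+2}=(u^j,K\|u^{j-1}\|_1)$ for $j\ge1$. With (10), this gives $\lg\|U^t\|_1=\sum_{k=2}^{t-1}G_k+O(1)$. The constant depends only on the machine, so (7) follows. □

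### A.4 Four estimates on the pulse

This subsection concerns only the recursion (5) and the bound (7). Put $\nu=\Lambda/(\chi(1+p))$. We always choose $\chi$ so that $\nu\ge1$, which implies $\chi\le1$. Define

$$b_t=\lg(\nu_t/\nu),\qquad h_t=\lg\nu+\tfrac12\lg(R_tR_{t+1}),\qquad D_t=G_t-h_t .$$

Since $d\le(1+p)d/(d+p)\le1$ for $d\in(0,1]$,

$$0\le b_t\le\lg(\Lambda_{t+1}/\Lambda).$$

So $b_t\to0$, with a computable rate under Assumption 2.

The level $h_t$ is nonnegative and increasing, with $h_{t+1}-h_t=\frac12\lg\big(1+q_t/(\Lambda_{t+1}R_t)\big)$. Therefore

$$h_{t+1}-h_t\le\frac{2s_t^2}{\Lambda},\qquad\text{and}\qquad h_{t+1}-h_t\ge\frac{s_t^2}4\quad\text{if }h_t\le\tfrac12. \tag{11}$$

In particular, $\sup_th_t\le\delta^2/4$ implies the energy hypothesis of Lemma 2.

Set $L=2^{M+1}$ and $c=\sqrt\Lambda/(32L)$, and fix an integer $H\ge12L^4/\Lambda$.

**Lemma 4.**

*(a) (Saturation.) Let $x>0$ and $D_k\le x$ for $u\le k<t$. Then $s_t\le L\max\{s_u,x\}$. If also $t-u\ge1/x$, then $s_t\le2Lx$.*

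*(b) (Overshoot.) Let $v<t$, $D_v>0$, and $D_k\le0$ for $v<k<t$. If $s_v,s_{v+1}\le2L^2x$, then $h_t\le G_v+Hx$.*

*(c) (Recovery.) Let $0<y\le1$ and $b_k\le y/2$ for $k\ge u$. Then $D_k\le y$ for some $k\in[u,u+n_0]$. Here $n_0=n_0(u,y)$ is any integer exceeding $2l/y+100L^2/y^2+2$, where $l=\lg(1/s_2)+u\lg(5L/\Lambda)$.*

*(d) (Burst.) Let $0<X\le1$, $D_u\ge X/2$, and $b_k\le X/8$ for $k\ge u$. Let $t$ be the first round after $u$ with $D_t\le X/4$, and suppose $G$ is constant on $[u,t]$. Then $s_t\ge cX$.*

*Proof.* With $\Pi(u,t)=\prod_{k=u}^{t-1}\nu_kR_{k+1}/g_k$, the recursion (5) has the solution

$$\frac1{s_t}=\frac{\Pi(u,t)}{s_u}+\sum_{k=u+1}^t\Pi(k,t).$$

By (7),

$$\lg\Pi(u,t)=\sum_{k=u}^{t-1}(b_k-D_k)+\tfrac12\lg(R_t/R_u)+\vartheta,\qquad|\vartheta|\le M.$$

Suppose $x\ge0$ and $D_k\le x$ on $[u,t)$. Since $-D_u-\frac12\lg R_u\ge-G_u\ge-\frac13$, we get $\Pi(u,t)\ge2^{-x(t-u)}/L$. The same bound holds on subintervals, so

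$$\frac L{s_t}\ge\frac{2^{-x(t-u)}}{s_u}+\sum_{i=0}^{t-u-1}2^{-xi}. \tag{12}$$

Suppose instead that $0<x\le1$ and $D_k\ge b_k+x$ on $[u,t)$. Then $\frac12\lg R_t\le h_{t-1}\le\frac13$, so $\Pi(u,t)\le L2^{-x(t-u)}$. Since $\sum_{i\ge0}2^{-xi}\le2/x$,

$$\frac1{s_t}\le\frac{L\,2^{-x(t-u)}}{s_u}+\frac{2L}x. \tag{13}$$

(a) Put $a=2^{-x(t-u)}$. The right side of (12) is at least $a/s_u+(1-a)/x$, and both claims follow.

(b) Taking $x=0$ in (12) gives $s_k\le L/(1/s_{v+1}+k-v-1)$ for $v<k\le t$. Hence $\sum_{v<k\le t}s_k^2\le2L^2s_{v+1}$. By (11),

$$h_t\le G_v+\frac2\Lambda\big(s_v+2L^2s_{v+1}\big)\le G_v+Hx .$$

(c) Suppose $D_k>y$ throughout $[u,u+n_0]$. Then $h_k\le\frac13$ up to time $u+n_0$. In this range $R_{k+1}\le2$, $\nu_k\le2/\Lambda$ and $g_k\ge1/L$. So $1/s_{k+1}\le5L/(\Lambda s_k)$, which gives $\lg(1/s_u)\le l$.

By (13) with $x=y/2$, every round $t\in[u+2l/y,\ u+n_0]$ has $s_t\ge y/(5L)$. By (11), each such round raises $h$ by at least $y^2/(100L^2)$. More than $100L^2/y^2$ of them precede $u+n_0$, contradicting $h_{u+n_0}\le\frac13$.

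(d) We may assume $s_t<X/(32L)$. For $u\le k<t$, apply (13) on $[k,t)$ with $x=X/8$. Its last term is less than $1/(2s_t)$, so $s_k\le2Ls_t2^{-X(t-k)/8}$. By (11),

$$\frac X4\le h_t-h_u\le\frac2\Lambda\cdot4L^2s_t^2\cdot\frac8X .$$

Thus $s_t\ge\sqrt\Lambda X/(16L)$. □

### A.5 Proof of Theorem 1

The constants $L,H,c,\delta$ do not depend on the seed or on $\chi$. We may therefore use them in choosing the program.

*The rates.* Let $k_1,k_2,\dots$ be a computable enumeration, without repetition, of the halting set $\mathcal K\subset\{1,2,\dots\}$. Choose a rational $\xi>0$ with $(H+1)\xi\le\delta^2/4$, and put $X_n=\xi2^{-k_n}$.

Let *block* $n$ be the geometric sequence with first term $X_n$ and ratio $H/(H+1)$, ending with the first term $x$ for which $Hx\le X_{n+1}/2$. Concatenate the blocks into a computable sequence $x_1,x_2,\dots$, and set

$$\Gamma_j=x_1+\dots+x_j,\qquad Q_j=\Gamma_j+Hx_j .$$

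The choice of ratio makes $Q_j$ constant within a block. If $j$ opens block $n\ge2$, then

$$\Gamma_j-Q_{j-1}=X_n-Hx_{j-1}\ge X_n/2. \tag{14}$$

So $Q_j$ is nondecreasing. Block $n$ sums to at most $(H+1)X_n$, which gives $\Gamma_j\le Q_j\le(H+1)\sum_nX_n\le\delta^2/4$.

*The waiting times.* Choose a rational $\chi$ with $0\le\lg\nu\le X_1/2$. The seed will be scaled to $\|\zeta\|_1=X_1$, which fixes $s_2$.

Put $y_j=\min\{x_j,x_{j+1}\}/4$. Given $j$ and $t$, Assumption 2 lets us compute $u\ge t$ such that $b_k\le y_j/2$ for all $k\ge u$. Define

$$F(j,t)=u+n_0(u,y_j)+\lceil1/y_j\rceil ,$$

using a rational lower bound on $\Lambda$ to compute $n_0$. Lemma 3 supplies the seed. Equation (4) and Lemma 1 then give a rational matrix $A$.

*The pulse in each stage.* Within a stage, $D_t$ decreases. By Lemma 4(c), $D_t\le y_j$ during the last $\lceil1/y_j\rceil$ rounds of stage $j$. Lemma 4(a) then gives $s_{t_{j+1}}\le2Ly_j$. Consequently,

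$$s_{t_j}\le Lx_j,\qquad D_{t_j}\le2x_j$$

for all $j\ge2$. Both bounds hold for $j=1$ by our choices of $\chi$ and $\|\zeta\|_1$. Applying Lemma 4(a) again,

$$s_t\le2L^2x_j\qquad(t_j\le t\le t_{j+1}).$$

*The energy.* Let $2<t\le t_{j+1}$. Since $D_2>0$, there is a last round $v<t$ with $D_v>0$. It lies in some stage $i\le j$. Lemma 4(b) gives

$$h_t\le\Gamma_i+Hx_i=Q_i\le Q_j\le\delta^2/4. \tag{15}$$

Hence $\sum_ts_t^2\le\delta^2$. Lemma 2 now describes the whole standard run, and $\sum_t\mathrm{err}_t^2<\infty$.

*The bursts.* Let $j$ open block $n\ge2$. By (14) and (15), $D_{t_j}\ge X_n/2$. The wait in stage $j-1$ ensures $b_k\le X_n/8$ for $k\ge t_j$. The gap falls to at most $y_j\le X_n/4$ within stage $j$. By Lemma 4(d), there is a round $t\ge t_j\ge n$ with

$$\mathrm{err}_t\ge\frac{c\xi}2\,2^{-k_n}. \tag{16}$$

*Proof of (i).* Suppose $T$ is a computable rate. Fix $k_0$ with $2^{-k_0}<c\xi/2$. If $k=k_n$ with $n\ge2$, then (16) forces $n<T(k+k_0)$. So $k\in\mathcal K$ exactly when $k$ is among the first $T(k+k_0)+1$ enumerated numbers. This decides $\mathcal K$, a contradiction.

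If $\mathrm{err}_t\le C\varphi(t)$ for an integer $C$ and all $t$, then searching for $t$ with $C\varphi(t)\le2^{-k}$ would give a computable rate. This proves the second claim.

*Proof of (ii).* By (5), (6) and Assumption 2, $\mathrm{Reg}^T$ is a computable, increasing and bounded sequence. If its limit were computable, we could find for each $k$ a time $T\ge2$ at which $\mathrm{Reg}^T$ is within $\mu4^{-k}$ of the limit. By (6), $\mathrm{err}_t\le2^{-k}$ for all $t>T$. This contradicts (i). □

### A.6 Proof of Theorem 2

Choose the following constants, none of which depends on $n$:

- a rational $X>0$ with $(H+1)X\le\delta^2/4$;
- a rational $\chi$ with $0\le\lg\nu\le X/4$;
- an integer $t_*$ with $b_k\le X/8$ for all $k\ge t_*$;
- a rational $\epsilon\in(0,cX/2]$;
- a rational $a>0$ with $\sqrt2La\le\epsilon$ and $(2/\Lambda)L^2a^2\sum_{t\ge2}2^{-2t/3}\le X/4$.

Put $\Gamma_1=-\frac13$ and $\Gamma_j=X$ for $j\ge2$. Let $F(1,\cdot)$ run program $n$ and return $t_*+\tau$ if it halts after $\tau$ steps. Leave $F$ undefined for $j\ge2$. Scale the seed of Lemma 3 to $\|\zeta\|_1=a$. The resulting matrix $A_n$ is computable from $n$, and its equilibrium is $(\hat e,\hat e)$.

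Since $\nu_tR_{t+1}\ge1$, equation (5) gives $s_{t+1}\le g_ts_t$. For $2\le t\le t_2$, (7) and (11) therefore give

$$s_t\le La\,2^{-t/3},\qquad h_t\le X/2. \tag{17}$$

If the program never halts, then $t_2=\infty$. Lemma 2 applies, and (i) follows.

If it halts, then $t_2\ge t_*+\tau$. By (17), $s_{t_2}\le X$ and $X/2\le D_{t_2}\le X$. From $t_2$ on we have $D_t\le X$, so Lemma 4(a) gives $s_t\le LX$. Lemma 4(b) then gives $\sup_th_t\le(H+1)X\le\delta^2/4$, and Lemma 2 applies to the whole run.

By Lemma 4(c), the gap eventually falls to at most $X/4$. Lemma 4(d) yields $t>t_2$ with $\mathrm{err}_t\ge cX/2\ge\epsilon$. Together with (17), this proves (ii).

Finally, a computable bound on the last round with $\mathrm{err}_t\ge\epsilon$ would bound $\tau$ for every halting program. It would therefore decide the halting problem. □
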